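\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calI}{\mathcal I}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\calZ}{\mathcal Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{testprocedure}{Procedure}[section]

\title{A Short Proof of the Validity of Randomization Tests\\ in Randomized Saturation Designs}
\author{Claude}
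\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized saturation design, spillovers between two saturation levels can be tested by sampling untreated focal units and permuting cluster labels.
Under homogeneous partial interference, Liu, Shaikh, and Zhong (2026) prove that the studentized version of this test is asymptotically valid for a weighted average null.
This paper gives a short proof of their theorem.
Two random orderings reduce the statistic to a single sum of independent variables, and one proposition then handles both the sampling and the permutation distribution.
The only central limit theorem we use is Lyapunov's.
The proof covers every level below one half when both arms grow, the weighted outcomes have bounded average fourth moments, and their variances stay away from zero.
These conditions follow from the original ones.
The first ordering also gives a proof of their finite-sample theorem for unit-level equality and bounded nulls, with no computation of selection probabilities.
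\end{abstract}

\section{Introduction}

Randomized saturation designs measure spillovers by varying the share of treated units across clusters \citep{hudgens2008}.
Each cluster draws a saturation label, and the label determines how many of its units are drawn for treatment.
To compare untreated outcomes at two labels, \citet{lsz2026}, henceforth LSZ, sample a fixed number of untreated \emph{focal units} from each cluster carrying either label, and then permute the labels.
Their Theorem~3.1 gives finite-sample validity under two unit-level nulls.
Their Theorem~5.1, which has by far the longest proof in that paper and is our main subject, gives asymptotic validity when only a weighted average of the spillover effects is zero.

The average null is hard because it concerns the whole population.
It can fail among the clusters being compared, and it can fail again among their focal units.
Results for completely randomized experiments, such as those of \citet{wu2021}, therefore do not apply directly after conditioning on the focal units.
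LSZ split the numerator of the statistic into errors from cluster selection, focal selection, and labeling.
They obtain a normal limit for each error, join the three through conditional characteristic functions, and match the variances using a proposition on random finite-population moments.
A fourth appeal to a central limit theorem handles the permutation distribution.

This paper shows that the split is unnecessary.
We first list the units of each cluster in random order, taking focal units from the front and treated units from the back.
The focal sets then exist in every cluster and are independent of the labels.
We next sort the clusters by independent uniform variables and give the two labels to the two ends of the list.
Replacing the cutoffs in rank by cutoffs in value turns the normalized numerator, up to a negligible error, into a sum of independent terms whose second moments add up to exactly one.
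The test is conservative because a variance cannot exceed a second moment.

The argument simplifies the existing one in three respects.
First, it needs one normal approximation, which we derive from Lyapunov's theorem and a two-line second-moment inequality.
The permutation distribution is a special case, and the same inequality gives consistency of the variance estimator.
The replacement of ranks by values is the coupling of \citet{hajek1960,hajek1961}.
The closest use of it that we know is by \citet{chauvet2015}, who proves asymptotic normality in multistage surveys; \citet{lu2023} and \citet{tian2026} apply it to randomized experiments.
Studentizing a permutation test for a weak null is also an established idea \citep{chung2013,ding2018,wu2021}.
Our contribution is to arrange these tools so that all three sources of randomness are handled at once.
We assume neither a finite-population central limit theorem \citep{li2017} nor a combinatorial one for random arrays \citep{chen2015}.

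Second, the finite-sample theorem no longer requires a conditioning mechanism.
Focal units go back to \citet{aronow2012} and \citet{athey2018}, and LSZ work in the framework of \citet{basse2019}, using Bayes' rule and a cancellation of binomial coefficients.
From that cancellation they also deduce that focal sets may be drawn before the labels (their Lemma~D.1), and they use auxiliary focal sets in all clusters to state their assumptions and compute a variance.
We take this representation from them, and obtain it without calculation from the first ordering.
The comparison that handles the bounded null is due to \citet{caughey2023}.

Third, fewer hypotheses enter.
The arm fractions and the variances need not converge, the arm fractions may tend to zero, and the average effect may be negative instead of zero.

Section~\ref{sec:setup} fixes the notation.
Section~\ref{sec:crt} presents the first ordering and the finite-sample theorem.
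Section~\ref{sec:monotone} records, for completeness, the remaining theorem of LSZ, whose proof we only condense.
Section~\ref{sec:weak} states the asymptotic theorem.
Our theorems carry the same numbers as theirs, and the appendices contain all proofs.

\section{Setup and Notation}\label{sec:setup}

There are $K$ clusters.
Cluster $j$ is a set $\calI_j$ of $n_j$ units, $[i]$ is the cluster of unit $i$, and $N=\sum_j n_j$.
Potential outcomes are nonrandom.

\subsection{The two-stage design}

Let $\calS\subset[0,1]$ be a finite set of labels, with counts $K_q\ge1$, $q\in\calS$, that sum to $K$.
The label vector $A=(A_1,\ldots,A_K)$ is uniform among the vectors in which each $q$ appears $K_q$ times.
Given $A$, a uniformly chosen subset of $\calI_j$ of prespecified size $m_j(A_j)$ is treated, independently across clusters.
Write $D$ for the vector of treatment indicators, $Z=(A,D)$ for the assignment, and $\calZ$ for its support.

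\subsection{Potential outcomes}

Unit $i$ has outcome $Y_i(z)$ under $z\in\calZ$.
As in LSZ, interference is restricted as follows.

\begin{assumption}[Homogeneous partial interference]\label{ass:hpi}
$Y_i(z)$ depends on $z$ only through the treatment status of $i$ and the number of treated units in cluster $[i]$.
\end{assumption}

Let $\calS_0=\{q\in\calS:m_j(q)<n_j\text{ for all }j\}$.
For $q\in\calS_0$, we may then write $Y_i(0,q)$ for the outcome of $i$ when it is untreated and its cluster has label $q$.

\subsection{Null hypotheses}

Fix distinct $s,s'\in\calS_0$, a constant $\delta\in\R$, a set $\calQ\subseteq\calS_0$, and nonrandom weights $\lambda_j\ge0$ that sum to one.
Let $\tau_j=n_j^{-1}\sum_{i\in\calI_j}\{Y_i(0,s)-Y_i(0,s')\}$ and $\bar\tau=\sum_j\lambda_j\tau_j$.
The partially sharp, bounded, monotone, and weak nulls are
\begin{align*}
H_{\mathrm{PS}}&:\quad Y_i(0,s)=Y_i(0,s')\quad\text{for all }i,\\
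H_{\mathrm B}&:\quad Y_i(0,s)-Y_i(0,s')\le\delta\quad\text{for all }i,\\
H_{\mathrm M}&:\quad Y_i(0,q)\text{ is nondecreasing in }q\in\calQ\quad\text{for all }i,\\
H_{\mathrm W}&:\quad \bar\tau=0.
\end{align*}

\section{Focal Permutation Tests for Two Saturation Levels}\label{sec:crt}

\subsection{A motivating example}

Consider a cluster of five units in which label $s$ treats three units, label $s'$ treats one, and two focal units are wanted.
Shuffle the units, obtaining say $(4,1,5,2,3)$, and treat from the back.
The treated set is $\{5,2,3\}$ under $s$ and $\{3\}$ under $s'$.
Under either label the first two units of the shuffle are a uniformly chosen pair of controls, and the pair $\{4,1\}$ is known before the label is drawn.

\subsection{Focal units from a random ordering}

The test of LSZ is the following.

\begin{testprocedure}[Focal permutation test]\label{proc:crt}
Before assignment, fix integers $k_j$ with $1\le k_j\le n_j-\max\{m_j(s),m_j(s')\}$.
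\begin{enumerate}[(1)]
\item Let $J=\{j:A_j\in\{s,s'\}\}$. Independently for $j\in J$, draw a uniform $k_j$-subset $U_j$ of the untreated units of cluster $j$. Put $U=\bigcup_{j\in J}U_j$.
\item Let $\calA_J$ be the set of $b\in\{s,s'\}^J$ with exactly $K_s$ entries equal to $s$. From the observed focal outcomes, compute a statistic $T_U(b)$ for each $b\in\calA_J$.
\item Report $p=\#\{b\in\calA_J:T_U(b)\ge T_U(A_J)\}/|\calA_J|$.
\end{enumerate}
\end{testprocedure}

\begin{lemma}[Ordering representation]\label{lem:order}
Order the units of each cluster uniformly at random, independently across clusters and of $A$.
For every $j\le K$, let $U_j$ be the first $k_j$ units and treat the last $m_j(A_j)$.
Then $(A,D,U)$ has the same law as under the design followed by Procedure~\ref{proc:crt}.
\end{lemma}

We use this representation from now on.
Thus $A,U_1,\ldots,U_K$ are independent, and $U_j$ is a uniform $k_j$-subset of $\calI_j$.
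For every cluster, define
\[
\widetilde Y_j(q)=\frac1{k_j}\sum_{i\in U_j}Y_i(0,q),\qquad q\in\{s,s'\}.
\]
The observed focal mean of cluster $j\in J$ is $\widetilde Y_j(A_j)$.

\subsection{Test statistics and finite-sample validity}

A function $t(b,y)$ on $\calA_J\times\R^J$ is \emph{effect increasing} if it is nondecreasing in $y_j$ when $b_j=s$ and nonincreasing in $y_j$ when $b_j=s'$.
The bounded null is tested with
\begin{equation}\label{eq:imputed}
T_U(b)=t\Bigl(b,\ \bigl(\widetilde Y_j(A_j)+\delta\,[\1\{b_j=s\}-\1\{A_j=s\}]\bigr)_{j\in J}\Bigr).
\end{equation}

\begin{theorem}[Finite-sample conditional validity]\label{thm:exact}
Under Assumption~\ref{ass:hpi}, Procedure~\ref{proc:crt} satisfies $\Prob\{p\le\alpha\mid U\}\le\alpha$ for all $\alpha\in[0,1]$ in each of the following cases.
\begin{enumerate}[(a)]
\item $H_{\mathrm{PS}}$ holds, and $T_U(b)$ is any function of $b$, $U$, and the observed outcomes of the units in $U$.
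\item $H_{\mathrm B}$ holds, and $T_U$ is given by \eqref{eq:imputed} for a prespecified effect-increasing $t$.
\end{enumerate}
\end{theorem}

\section{Monotone Effects across Saturation Levels}\label{sec:monotone}

For assignments $z=(a,d)$ and $z'=(a',d')$, let $\mathbb I(z,z')$ be the set of units $i$ with $d_i=d_i'=0$ and $a_{[i]},a'_{[i]}\in\calQ$.
Call $\psi:\R^N\times\calZ^2\to\R\cup\{\infty\}$ \emph{pairwise monotone} if $\psi(y,z,z')\ge\psi(y',z,z')$ whenever every $i\in\mathbb I(z,z')$ satisfies
\[
y_i\ge y_i'\ \text{ if }a_{[i]}\ge a'_{[i]},
\qquad\text{and}\qquad
y_i\le y_i'\ \text{ if }a_{[i]}\le a'_{[i]}.
\]
This is the class in Definition~4.1 of LSZ, whose test builds on \citet{zhong2024}.
With $Z'$ an independent copy of $Z$, put
\[
h(z,z')=\1\{\psi(Y(z),z,z')\ge\psi(Y(z),z',z)\},
\qquad
p_{\mathrm M}(z)=\E h(z,Z').
\]

\begin{theorem}[Finite-sample validity under monotonicity]\label{thm:monotone}
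Suppose Assumption~\ref{ass:hpi} and $H_{\mathrm M}$ hold and $\psi$ is pairwise monotone.
Then $\Prob\{p_{\mathrm M}(Z)\le\alpha/2\}\le\alpha$ for all $\alpha\in(0,1)$.
\end{theorem}

\section{Weak Average Nulls}\label{sec:weak}

Consider a sequence of experiments with $K\to\infty$.
Outcomes, weights, and counts may all depend on $K$.
For $q\in\{s,s'\}$, let
\[
X_j(q)=K\lambda_j\widetilde Y_j(q),\qquad j=1,\ldots,K,
\]
and write $X_j^{\mathrm{obs}}=X_j(A_j)$ for $j\in J$.
For two samples of sizes $K_s$ and $K_{s'}$, with means $\bar X_q$ and sample variances $\hat S_q^2$ (divisor $K_q-1$), the studentized statistic is
\begin{equation}\label{eq:student}
T=\frac{\bar X_s-\bar X_{s'}}{\hat V^{1/2}},
\qquad
\hat V=\frac{\hat S_s^2}{K_s}+\frac{\hat S_{s'}^2}{K_{s'}},
\end{equation}
with any fixed convention when $\hat V=0$.
The \emph{studentized test} is Procedure~\ref{proc:crt} with $T_U(b)$ equal to \eqref{eq:student} for the samples $(X_j^{\mathrm{obs}}:b_j=s)$ and $(X_j^{\mathrm{obs}}:b_j=s')$.
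Define
\begin{equation}\label{eq:moments}
\mu_q=\frac1K\sum_{j=1}^K\E X_j(q),
\qquad
x_j(q)=X_j(q)-\mu_q,
\qquad
v_q=\frac1K\sum_{j=1}^K\E x_j(q)^2 .
\end{equation}

\begin{assumption}[Regularity]\label{ass:reg}
For $q\in\{s,s'\}$, $K_q\to\infty$, and there are constants $c>0$ and $C<\infty$ such that $v_q\ge c$ and $K^{-1}\sum_j\E X_j(q)^4\le C$ for all large $K$.
\end{assumption}

\begin{theorem}[Unconditional asymptotic validity]\label{thm:weak}
Suppose Assumptions~\ref{ass:hpi} and~\ref{ass:reg} hold.
If $H_{\mathrm W}$ holds for every $K$, or more generally $\bar\tau\le0$, then the studentized test satisfies
\[
\limsup_{K\to\infty}\Prob\{p\le\alpha\}\le\alpha
\qquad\text{for all }\alpha\in(0,1/2).
\]
\end{theorem}

Appendix~\ref{app:reg} checks that the regularity conditions of LSZ imply Assumption~\ref{ass:reg}, so this statement contains their theorem.

\appendix

\section{Proofs for the Focal Permutation Test}

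\subsection{Proof of Lemma~\ref{lem:order}}

\begin{proof}
Given $A$, the clusters are independent.
The last $m_j(A_j)$ units of a uniform ordering form a uniform subset of that size.
Given this subset, the untreated units are in uniform order.
For $j\in J$ there are at least $k_j$ of them, so the first $k_j$ form a uniform $k_j$-subset of the untreated units.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Specifying $U$ amounts to specifying $J$ and the sets $U_j$, $j\in J$.
Since $U_1,\ldots,U_K$ are independent of $A$, the law of $A_J$ given $U$ is its law given $J$, which is uniform on $\calA_J$.

Fix $U$.
Let $T(b\mid a)$ and $p(a)$ be the values of $T_U(b)$ and $p$ when $A_J=a$.
In both cases,
\begin{equation}\label{eq:dominate}
T(b\mid a)\ge T(b\mid b)\qquad\text{for all }a,b\in\calA_J .
\end{equation}
In case (a) this is an equality, since the focal outcomes do not depend on $a$.
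In case (b), the $j$th imputed value in \eqref{eq:imputed} is $\widetilde Y_j(b_j)$ if $a_j=b_j$.
Otherwise it is $\widetilde Y_j(s')+\delta\ge\widetilde Y_j(s)$ when $b_j=s$, and $\widetilde Y_j(s)-\delta\le\widetilde Y_j(s')$ when $b_j=s'$.
As $t$ is effect increasing, \eqref{eq:dominate} follows.

Let $R=\{a:p(a)\le\alpha\}$.
If $R$ is nonempty, let $a^*$ minimize $T(a\mid a)$ over $R$.
Every $b\in R$ has $T(b\mid a^*)\ge T(b\mid b)\ge T(a^*\mid a^*)$.
Hence $|R|/|\calA_J|\le p(a^*)\le\alpha$.
\end{proof}

\section{Regularity Conditions and Proof of Theorem~\ref{thm:weak}}

Throughout this appendix, $q$ ranges over $\{s,s'\}$ and $\bar\Phi$ is the standard normal upper tail.

\subsection{Regularity conditions}\label{app:reg}

Assumption~D.1 of LSZ is stated for the same array $X_j(q)$, built from independent uniform focal sets in all clusters.
Among other things, it requires that
\begin{enumerate}[(i)]
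\item $K_q/K$ has a positive limit;
\item $K^{-1}\sum_j(K\lambda_j)^4\,n_j^{-1}\sum_{i\in\calI_j}Y_i(0,q)^4$ is bounded;
\item the variance $S_q^2$ of the list $X_1(q),\ldots,X_K(q)$, with divisor $K-1$, converges in probability to some $\ell_q>0$.
\end{enumerate}
Condition (i) gives $K_q\to\infty$.
By Jensen's inequality, $\E\widetilde Y_j(q)^4\le n_j^{-1}\sum_{i\in\calI_j}Y_i(0,q)^4$, so (ii) gives the fourth-moment bound.
A sum of squared deviations is smallest about the mean of the list, so (iii) gives
\[
\frac{K}{K-1}\,v_q\ge\E S_q^2\ge\frac{\ell_q}2\,\Prob\{S_q^2\ge\ell_q/2\}\longrightarrow\frac{\ell_q}2 .
\]
Thus Assumption~\ref{ass:reg} holds.

\subsection{Auxiliary results}

We use Lyapunov's theorem in the following form.
Suppose each row of a triangular array consists of independent variables $\xi_j$ with $\sum_j\E\xi_j=0$, and that $\sum_j\Var\xi_j\to\sigma^2<\infty$ and $\sum_j\E\xi_j^4\to0$.
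Then $\sum_j\xi_j\Rightarrow N(0,\sigma^2)$.
For $\sigma>0$ this is Theorem~27.3 of \citet{billingsley1995} applied to $\xi_j-\E\xi_j$, since a central fourth moment is at most $16$ times the raw one.
For $\sigma=0$ it follows from Chebyshev's inequality.

\begin{lemma}[Exchangeable weights]\label{lem:weights}
Let $y_1,\ldots,y_K$, $K\ge2$, be independent and square integrable, with $\sum_j\E y_j=0$.
Let $(\Delta_1,\ldots,\Delta_K)$ be bounded, exchangeable, and independent of them.
Then
\[
\E\Bigl(\sum_j\Delta_jy_j\Bigr)^2\le2\,\E\Bigl(\sum_j\Delta_j^2\Bigr)\cdot\frac1K\sum_j\E y_j^2 .
\]
\end{lemma}

\begin{proof}
Since $\sum_{i\ne j}\E y_i\E y_j=-\sum_j(\E y_j)^2$, the left side equals
\[
\E(\Delta_1^2)\sum_j\E y_j^2-\E(\Delta_1\Delta_2)\sum_j(\E y_j)^2 .
\]
Now use $|\E(\Delta_1\Delta_2)|\le\E(\Delta_1^2)$ and $(\E y_j)^2\le\E y_j^2$.
\end{proof}

A \emph{two-arm array} consists of integers $K_s,K_{s'}\ge2$ and $K\ge K_s+K_{s'}$, together with any independent random pairs $(X_j(s),X_j(s'))$, $j\le K$, that have finite fourth moments and $v_s,v_{s'}>0$ in the notation \eqref{eq:moments}.
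The pairs may be constants.
Independently of the pairs, draw disjoint sets $G_s,G_{s'}\subseteq\{1,\ldots,K\}$ of sizes $K_s,K_{s'}$ uniformly at random.
Let $T$ be the statistic \eqref{eq:student} for the samples $(X_j(q):j\in G_q)$.
Finally, put
\[
\beta_q=\frac1{Kv_q^2}\sum_j\E x_j(q)^4\ge1,
\qquad
\eta=\frac{\beta_s}{K_s}+\frac{\beta_{s'}}{K_{s'}} .
\]

\begin{proposition}[Tails of the studentized statistic]\label{prop:tail}
Fix $r>0$. Along any sequence of two-arm arrays with $\eta\to0$:
\begin{enumerate}[(a)]
\item $\hat S_q^2/v_q\to1$ in probability;
\item if each array has $\mu_s\le\mu_{s'}$, then $\limsup\Prob\{T\ge r\}\le\bar\Phi(r)$;
\item if each array has $X_j(s)=X_j(s')$ for all $j$, then $\Prob\{T\ge r\}\to\bar\Phi(r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $K_q\ge1/\eta\to\infty$. Let $V=v_s/K_s+v_{s'}/K_{s'}$.

\emph{Step 1: the denominator.}
Apply Lemma~\ref{lem:weights} with $\Delta_j=\1\{j\in G_q\}$, first to $y_j=x_j(q)$ and then to $y_j=x_j(q)^2-v_q$:
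\[
\E(\bar X_q-\mu_q)^2\le\frac{2v_q}{K_q},
\qquad
\E\Bigl(\frac1{K_q}\sum_{j\in G_q}x_j(q)^2-v_q\Bigr)^2\le\frac{2\beta_qv_q^2}{K_q}.
\]
Since $(1-1/K_q)\hat S_q^2=K_q^{-1}\sum_{j\in G_q}x_j(q)^2-(\bar X_q-\mu_q)^2$, part (a) follows.
Hence also $\hat V/V\to1$ in probability.

\emph{Step 2: the numerator.}
Let $W_1,\ldots,W_K$ be independent uniform variables on $(0,1)$, independent of the array.
Realize $G_s$ as the indices of the $K_s$ smallest and $G_{s'}$ as those of the $K_{s'}$ largest.
Compare these sets with
\[
B_s=\{j:W_j<K_s/K\},\qquad B_{s'}=\{j:W_j>1-K_{s'}/K\},
\]
which are disjoint because $K_s+K_{s'}\le K$.
One of $G_q$ and $B_q$ always contains the other, and $|B_q|$ is binomial with mean $K_q$.
The exchangeable weights $\Delta_j=\1\{j\in G_q\}-\1\{j\in B_q\}$ therefore satisfy $\E\sum_j\Delta_j^2=\E\bigl||B_q|-K_q\bigr|\le K_q^{1/2}$.
By Lemma~\ref{lem:weights},
\[
\E\Bigl(\frac1{K_q}\sum_j\Delta_jx_j(q)\Bigr)^2\le\frac{2v_q}{K_q^{3/2}}\le\frac{2V}{K_q^{1/2}}=o(V).
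\]
Define the independent variables
\[
\xi_j=\frac1{V^{1/2}}\Bigl(\frac{\1\{j\in B_s\}\,x_j(s)}{K_s}-\frac{\1\{j\in B_{s'}\}\,x_j(s')}{K_{s'}}\Bigr).
\]
On the event $\hat V>0$, whose probability tends to one, we have shown that
\begin{equation}\label{eq:linear}
T=\Bigl(\frac V{\hat V}\Bigr)^{1/2}\Bigl(\sum_j\xi_j+o_p(1)\Bigr)+\frac{\mu_s-\mu_{s'}}{\hat V^{1/2}} .
\end{equation}

\emph{Step 3: the normal limit.}
Since $\Prob\{j\in B_q\}=K_q/K$, we have $\E\xi_j=\E\{x_j(s)-x_j(s')\}/(KV^{1/2})$.
Moreover, at most one of the two terms in $\xi_j$ is nonzero.
Thus
\[
\sum_j\E\xi_j=0,\qquad
\sum_j\E\xi_j^2=\sum_q\frac{v_q}{K_qV}=1,\qquad
\sum_j\E\xi_j^4=\sum_q\frac{\beta_q}{K_q}\Bigl(\frac{v_q}{K_qV}\Bigr)^2\le\eta .
\]
In particular, $\sum_j\Var\xi_j\le1$.

For (b), pass to a subsequence along which $\Prob\{T\ge r\}$ tends to its limit superior and $\sum_j\Var\xi_j\to\sigma^2\in[0,1]$.
By the theorems of Lyapunov and Slutsky, the first term in \eqref{eq:linear} converges in law to $N(0,\sigma^2)$.
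The second term is nonpositive.
Because $r>0$, the limit law has no atom at $r$ and gives mass at most $\bar\Phi(r)$ to $[r,\infty)$.

For (c), $\mu_s=\mu_{s'}$ and every $\E\xi_j$ is zero.
Hence $\sum_j\Var\xi_j=1$ and $T\Rightarrow N(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
Since $\alpha<1/2$, we can fix $r>0$ with $\bar\Phi(r)>\alpha$.
Let $\hat\pi$ be the fraction of $b\in\calA_J$ with $T_U(b)\ge r$.
If $T_U(A_J)<r$, then $p\ge\hat\pi$.
Therefore
\begin{equation}\label{eq:split}
\Prob\{p\le\alpha\}\le\Prob\{T_U(A_J)\ge r\}+\Prob\{\hat\pi\le\alpha\}.
\end{equation}

\emph{The observed statistic.}
By Lemma~\ref{lem:order}, $T_U(A_J)$ is the statistic $T$ of the two-arm array $X_j(q)=K\lambda_j\widetilde Y_j(q)$, with $G_q=\{j:A_j=q\}$.
Here $\mu_s-\mu_{s'}=\bar\tau\le0$, and $\eta\to0$ because $\beta_q\le16C/c^2$.
By Proposition~\ref{prop:tail}(b), the first term on the right of \eqref{eq:split} has limit superior at most $\bar\Phi(r)$.

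\emph{The permutation distribution.}
There is an $\eta_0>0$ such that every two-arm array with $X_j(s)=X_j(s')$ for all $j$ and $\eta\le\eta_0$ has $\Prob\{T\ge r\}>\alpha$.
Otherwise, a sequence of counterexamples with $\eta\to0$ would contradict Proposition~\ref{prop:tail}(c).

With the data held fixed, $\hat\pi$ equals $\Prob\{T\ge r\}$ for the array of $M=K_s+K_{s'}$ constant pairs $(X_j^{\mathrm{obs}},X_j^{\mathrm{obs}})$, $j\in J$.
Write $\hat v$ and $\hat\eta$ for its values of $v_q$ and $\eta$, with $\hat\eta=\infty$ if $\hat v=0$, and let $\hat m=M^{-1}\sum_{j\in J}(X_j^{\mathrm{obs}})^4$.
The labels are independent of the $X_j(q)$, and a total sum of squares is at least the sum within arms, so
\[
\E\hat m=\sum_q\frac{K_q}M\cdot\frac1K\sum_j\E X_j(q)^4\le C,
\qquad
\hat v\ge\sum_q\frac{K_q-1}M\,\hat S_q^2\ge\frac12\min_q\hat S_q^2 ,
\]
where $\hat S_q^2$ are the observed arm variances.
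By Proposition~\ref{prop:tail}(a), $\hat v\ge c/4$ with probability tending to one.
Hence $\hat\eta\le16\,\hat m\,\hat v^{-2}(1/K_s+1/K_{s'})\to0$ in probability, and
\[
\Prob\{\hat\pi\le\alpha\}\le\Prob\{\hat\eta>\eta_0\}\longrightarrow0 .
\]

We conclude that $\limsup\Prob\{p\le\alpha\}\le\bar\Phi(r)$.
Letting $r$ increase to $\bar\Phi^{-1}(\alpha)$ completes the proof.
\end{proof}

\begin{remark}[The variance deficit]
Under $H_{\mathrm W}$, the array of the observed statistic has $\E\xi_j=\lambda_j\tau_j/V^{1/2}$.
The approximating sum thus has variance $1-V^{-1}\sum_j\lambda_j^2\tau_j^2$.
Under the assumptions of LSZ, its subsequential limits are the variances they obtain by adding their three components.
\end{remark}

\section{Proof of Theorem~\ref{thm:monotone}}

This is the double-counting argument of LSZ, written with two independent assignments.
A similar count appears in the analysis of the jackknife+ by \citet{barber2021}.

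\begin{proof}
Put $g(z,z')=\psi(Y(z),z,z')$.
Under $H_{\mathrm M}$, pairwise monotonicity gives $g(z',z)\ge\psi(Y(z),z',z)$.
Thus $g(z,z')\ge g(z',z)$ implies $h(z,z')=1$, and so $h(z,z')+h(z',z)\ge1$ for every pair.
Let $R=\{z:p_{\mathrm M}(z)\le\alpha/2\}$ and $\rho=\Prob\{Z\in R\}$.
By symmetry,
\[
\rho^2\le2\,\E\bigl[h(Z,Z')\,\1\{Z\in R,\ Z'\in R\}\bigr]
\le2\,\E\bigl[p_{\mathrm M}(Z)\,\1\{Z\in R\}\bigr]\le\alpha\rho .
\]
Hence $\rho\le\alpha$.
\end{proof}

\end{document}
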